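# A Sharp Spectral Condition for Event-Triggered Exponential Stabilization with a Degenerate Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Proskurnikov and Mazo showed that an exponentially stabilizing control Lyapunov function (CLF) yields an event-triggered controller with positive dwell time, provided that it satisfies a non-degeneracy condition. We ask when the dwell time can be recovered by another controller if this condition fails. Let the plant be smooth and the equilibrium input be interior to the input set. Let the CLF have exponent $\gamma$ and dominate $c|x|^p$ near the origin, and let its feedback be locally bounded and Hölder at the origin. Denote by $\lambda_*$ the largest *real* uncontrollable eigenvalue of the linearization. We prove that every positive decay rate of the state below $\min\{\gamma/p,-\lambda_*\}$ is achieved with locally uniformly positive dwell time and Hölder overshoot. Non-real uncontrollable modes impose no further restriction, even when they are unstable. The bound is sharp over this class of plants. In particular, a cubic plant with three states and two inputs has an exponentially stabilizing $C^2$ CLF with continuous feedback, yet no sample-and-hold controller with locally uniformly positive dwell time makes it Lyapunov stable.

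## 1. Introduction

A CLF prescribes an input at every state, whereas a digital controller has to hold its input between updates. Asymptotically controllable systems can be stabilized in the sample-and-hold sense if the sampling becomes faster near the equilibrium [4]. With a fixed sampling period, the general theory gives practical stability [5]. Results on exact convergence with a positive *dwell time* between updates use more structure, such as an ISS Lyapunov function with Lipschitz gains [3], homogeneity [6], or suitable reachability and local stabilizability hypotheses [7].

Proskurnikov and Mazo [1, 2] proposed to update the input only when the CLF ceases to decay at a prescribed fraction of its nominal rate. They proved dwell time positivity under a non-degeneracy condition, which ties the closed-loop velocity to the gradient of the CLF. If this condition is violated and the dwell time is lost, it is not clear where the fault lies. It may lie with the triggering rule or the CLF, in which case a redesign helps. It may also lie with the plant. Which plants have an exponentially stabilizing CLF, but no exponentially stabilizing controller with a dwell time?

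We show that such plants exist, so the question posed in [1] has a negative answer in general when the dwell time is required to be locally uniform. We also locate the obstruction. For smooth plants, under power bounds on the CLF and its feedback (Assumptions 1 and 2), it can occur only if the Hautus rank test fails at a *real* nonnegative point. Compare this with the hypotheses of [1], which for affine plants with independent inputs force the test to hold in the whole closed right half-plane (Proposition 2.2). The plants gained here have unstable modes that the input reaches only through nonlinear terms, possibly of high order. No homogeneity, affinity or triangular structure is assumed. To the best of our knowledge, both results are new.

Several ideas in the proofs come from controllability theory. We use graded approximations in the spirit of Hermes [8] and Bianchini and Stefani [9], and a regular trajectory issuing from the equilibrium, as in Coron's return method [10]. The fact that rotation compensates for one-sided actuation underlies Brammer's theorem [11]. It has been applied to low-order nonlinear terms of the Korteweg–de Vries equation [12], and quadratic terms have been used to design time-varying stabilizers [13]. Our counterexample combines Kawski's planar system [14] with a sign-definite quadratic drift, of the kind studied in [16]. A related need for many switchings is known in small-time controllability [15].

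## 2. Preliminaries and problem setup

The letter $C$ denotes positive constants that may change from line to line.

### 2.1 CLF and event-triggered control

Consider the plant
$$\dot x=F(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subseteq\mathbb R^m. \tag{1}$$
A positive definite, radially unbounded $C^1$ function $V$ is an *exponentially stabilizing CLF* (ES-CLF) with exponent $\gamma>0$ if some map $\mathcal U:\mathbb R^n\to U$ satisfies $F(0,\mathcal U(0))=0$ and
$$W(x,\mathcal U(x))\le-\gamma V(x)\quad\forall x,\qquad\text{where } W(x,u):=V'(x)F(x,u). \tag{2}$$
We shift the input so that $\mathcal U(0)=0$.

For $\sigma\in(0,1)$, the rule of [1], supplemented with a time-out, is
$$\begin{aligned}
u(t)&=u_k:=\mathcal U(x(t_k)),\qquad t\in[t_k,t_{k+1}),\quad t_0=0,\\
t_{k+1}&=\min\big\{t_k+1,\ \inf\{t>t_k: W(x(t),u_k)=-\sigma\gamma V(x(t))\}\big\}.
\end{aligned} \tag{3}$$
If $x(t_k)=0$, the input stays zero from then on. The rule ensures that
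$$V(x(t))\le V(x_0)e^{-\sigma\gamma t}. \tag{4}$$
The *dwell time* of a solution is $\inf_{k\ge0}(t_{k+1}-t_k)$. It is *locally uniformly positive* if it is bounded away from zero when $x_0$ ranges over any compact set.

**Assumption 1.** $F$ is $C^\infty$ on $\mathbb R^n\times\mathbb R^m$, and $0$ is an interior point of $U$.

**Assumption 2.** $V$ is an ES-CLF whose feedback $\mathcal U$ is locally bounded. For some $c,p>0$ and $a\in(0,1]$, near the origin,
$$V(x)\ge c|x|^p,\qquad |\mathcal U(x)|\le C|x|^a. \tag{5}$$

By the Łojasiewicz inequality, (5) holds whenever $V$ and $\mathcal U$ are semialgebraic and $\mathcal U$ is continuous at $0$. The CLF certifies the decay rate
$$\beta:=\gamma/p$$
for the state.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold.*

*(a) For any $0<v_0\le v_1$, the steps of (3) with $v_0\le V(x(t_k))\le v_1$ have lengths bounded away from zero.*

*(b) For any $b\in(0,\beta)$ there are $C,\varepsilon>0$ such that every small $x_0$ admits a measurable input for which*
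$$\sup_{t\ge0}e^{bt}|x(t)|<\infty,\qquad |x(t)|+|u(t)|\le C|x_0|^\varepsilon e^{-\varepsilon t}. \tag{6}$$

*Proof.* (a) During such a step, $(x,u)$ stays in a fixed compact set. There the speed is bounded and $W+\sigma\gamma V$ is uniformly continuous. At the start of the step this function is at most $-(1-\sigma)\gamma v_0$, so it needs a definite time to reach zero.

(b) Apply (3) with $\sigma\beta>b$. If the events accumulate at a finite time, then $V\to0$ by (a), and we continue with $x=0$, $u=0$. Since $V(x_0)\le C|x_0|$, (4) and (5) give $|x(t)|\le C|x_0|^{1/p}e^{-\sigma\beta t}$. Also $|u(t)|\le C|x(t_k)|^a$ with $t_k\ge t-1$. Take $\varepsilon=\min\{a/p,\,a\sigma\beta\}$. ∎

### 2.2 What non-degeneracy excludes

Let $A=F'_x(0,0)$ and $B=F'_u(0,0)$. A number $\lambda\in\mathbb C$ is an *uncontrollable eigenvalue* if $\operatorname{rank}[\lambda I-A,\ B]<n$. Put
$$\lambda_*:=\max\{\lambda\in\mathbb R:\ \operatorname{rank}[\lambda I-A,\ B]<n\},\qquad \max\emptyset:=-\infty.$$

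The dwell time criterion of [1] requires, among other things, that $V'$ be locally Lipschitz and that near the origin
$$|F(x,\mathcal U(x))|\le M|V'(x)|. \tag{7}$$
This is a restriction on the plant as well as on the CLF.

**Proposition 2.2.** *Let $F=f(x)+g(x)u$ be smooth, with $\operatorname{rank}g(0)=m$. If an ES-CLF with locally Lipschitz gradient satisfies (7), then (5) holds with $p=2$, $a=1$, and every uncontrollable eigenvalue has $\operatorname{Re}\lambda\le-\gamma/2$.*

*Proof.* Near the origin $|V'|\le C|x|$. Hence $V\le C|x|^2$, and (7) with the rank condition gives $|\mathcal U(x)|\le C|x|$. By (2) and (7), $\gamma V\le M|V'|^2$. So along the gradient descent flow of $V$, which tends to $0$, the function $\sqrt V$ drops by at least $\frac12\sqrt{\gamma/M}$ per unit length. Thus $V\ge\gamma|x|^2/(4M)$.

The solutions built in the proof of Lemma 2.1(b) now satisfy $|x(t)|+|u(t)|\le C|x_0|e^{-\sigma\gamma t/2}$. Let $\ell\neq0$ be a row with $\ell A=\lambda\ell$ and $\ell B=0$. For fixed $t$ we have $\ell x(t)=e^{\lambda t}\ell x_0+O(|x_0|^2)$. Letting $x_0\to0$ along a ray on which $\ell x_0\ne0$ gives $|e^{\lambda t}|\le Ce^{-\sigma\gamma t/2}$, with $C$ independent of $t$. Finally let $t\to\infty$ and $\sigma\to1$. ∎

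### 2.3 Problem setup

For a degenerate CLF, inequality (4) itself can be incompatible with a dwell time even for a linear plant (Section 4.2). We therefore ask for the decay of the state that (4) certifies.

**Definition 2.3.** A rate $b>0$ is *attainable* if some controller with piecewise constant input in $U$ and locally uniformly positive dwell time provides
$$|x(t)|\le\kappa(x_0)e^{-bt}\qquad\forall t\ge0,\ \forall x_0\in\mathbb R^n,$$
where $\kappa$ is locally bounded and $\kappa(x_0)\to0$ as $x_0\to0$. The controller may have memory and may use any triggering rule.

**Problem.** Under Assumptions 1 and 2, when is every rate $b\in(0,\beta)$ attainable?

## 3. Event-triggered controller design

### 3.1 Dwell time positivity

The design rests on the following lemma, proved in the Appendix.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold and $0<b<\min\{\beta,-\lambda_*\}$. There are $\alpha,\rho,\tau_0,C>0$ such that for each $\tau\in(0,\tau_0]$ and $|x_0|\le\rho$, some input that is constant on the intervals $[k\tau,(k+1)\tau)$ provides*
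$$|x(t)|+|u(t)|\le C|x_0|^\alpha e^{-bt}\qquad\forall t\ge0.$$

Fix $\tau\in(0,\tau_0]$ and define
$$\Phi(x_0):=\inf_{u(\cdot)}\ \sup_{t\ge0}\ e^{bt}\big(|x(t)|+|u(t)|\big)\in[0,\infty].$$
The infimum is over $\mathbb R^m$-valued inputs that are constant on the intervals $[k\tau,(k+1)\tau)$ and produce forward complete solutions.

A finite infimum is attained. Indeed, a minimizing sequence has a subsequence whose input values all converge. The corresponding solutions are uniformly bounded, so they converge locally uniformly to the solution for the limit input.

Let $\mathcal U_0(x_0)$ be the first value of a minimizing input. If this value is held for time $\tau$, then
$$|x(t)|\le\Phi(x_0)e^{-bt}\ \text{ on }[0,\tau],\qquad \Phi(x(\tau))\le e^{-b\tau}\Phi(x_0). \tag{8}$$
The second inequality follows by using the rest of the minimizing input from $x(\tau)$.

Choose $\bar u>0$ with $\{|u|\le\bar u\}\subseteq U$, and let $D:=\{\Phi\le\bar u\}$. The controller is
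$$\begin{cases}
u(t)=\mathcal U_0(x(t_k))\ \text{ until } t_{k+1}=t_k+\tau, & \text{if } x(t_k)\in D,\\
\text{one step of rule (3)}, & \text{if } x(t_k)\notin D.
\end{cases} \tag{9}$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and $0<b<\min\{\beta,-\lambda_*\}$. Then controller (9) has locally uniformly positive dwell time, and for every compact set $\mathcal K$ there is $C_{\mathcal K}$ such that*
$$|x(t)|\le C_{\mathcal K}|x_0|^\alpha e^{-bt}\qquad\forall t\ge0,\ \forall x_0\in\mathcal K. \tag{10}$$
*In particular, every rate in $(0,\beta)$ is attainable if $\operatorname{rank}[\lambda I-A,\ B]=n$ for all real $\lambda>-\beta$.*

*Proof.* On $D$ we have $|\mathcal U_0|\le\Phi\le\bar u$, so the input is admissible. By (8), once a sample $x(t_k)$ lies in $D$, all later samples do, and
$$|x(t)|\le\Phi(x(t_k))e^{-b(t-t_k)},\qquad t\ge t_k.$$
By Lemma 3.1, there is $v_0>0$ such that $\Phi(x)\le C|x|^\alpha\le\bar u$ whenever $V(x)\le v_0$. This proves the claims for $V(x_0)\le v_0$.

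Now let $v_0<V(x_0)\le v_1$. Every sample outside $D$ has $v_0<V\le v_1$, so Lemma 2.1(a) bounds the corresponding steps from below. All other steps have length $\tau$. By (4) and the time-out, a sample falls in $D$ no later than $1+(\sigma\gamma)^{-1}\ln(v_1/v_0)$. Until then the state stays in $\{V\le v_1\}$. Hence $e^{bt}|x(t)|$ is bounded uniformly over these initial states. Since they are bounded away from the origin, (10) follows. ∎

### 3.2 Sharpness

The number $\beta$ in Theorem 3.2 cannot be increased, as is seen from an unactuated linear plant with eigenvalues $-\beta\pm i$. We now show that $-\lambda_*$ cannot be increased either, whatever the uncontrollable part of the linearization is.

Let $\Lambda$ be a real $d\times d$ matrix and $e\in\mathbb R^d$ a unit vector. Consider the affine plant
$$\dot y=u,\qquad \dot w=y+v,\qquad \dot z=\Lambda z+|w|^2e-(y_1^3,\dots,y_d^3)^\top \tag{11}$$
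with state $x=(y,w,z)\in\mathbb R^{3d}$ and input $(u,v)\in\mathbb R^{2d}$. Its uncontrollable eigenvalues are the eigenvalues of $\Lambda$.

A continuous controller can move $y$ while keeping $w=0$. A sample-and-hold controller cannot, and the resulting quadratic term outweighs the cubic one.

**Theorem 3.3.**

*(i) For every $\beta>0$, plant (11) has a $C^2$ ES-CLF with continuous feedback that satisfies Assumption 2 with $\gamma/p=\beta$.*

*(ii) Suppose that $\Lambda$ has a real eigenvalue and that $e^\top\Lambda=\lambda_*e^\top$. Then no rate $b>-\lambda_*$ is attainable.*

*(iii) If moreover $\lambda_*>0$, then for every $\epsilon>0$ and every piecewise constant input with dwell time at least $\tau$, the solution from $(0,0,\epsilon e)$ satisfies*
$$\sup_{t\ge0}|x(t)|>\frac{\lambda_*^2\tau^4}{2880}\exp(-2\lambda_*\tau).$$

*Proof.* (i) For scalars $\eta,\zeta$ let $s=\eta^6+\zeta^2$ and
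$$\varphi(\eta,\zeta)=s^{5/3}-\eta\zeta^3 .$$
This function is homogeneous of degree $10$ under $(\eta,\zeta)\mapsto(\theta\eta,\theta^3\zeta)$ and smooth away from the origin. Its derivatives of order at most two have positive degrees, so it is $C^2$. It is positive definite because $|\eta|\le s^{1/6}$ and $|\zeta|\le s^{1/2}$, and for $s>0$ these are not both equalities. We have
$$\varphi_\eta=10\eta^5s^{2/3}-\zeta^3,\qquad \varphi_\zeta=\zeta\big(\tfrac{10}3s^{2/3}-3\eta\zeta\big).$$
If $\varphi_\eta=0$ and $s>0$, then $0<\eta\zeta\le s^{2/3}$, and so $\eta^3\varphi_\zeta>0$. By compactness of $\{s=1\}$ and homogeneity, there are $L,c_0>0$ with
$$L|\varphi_\eta|^{10/9}+\eta^3\varphi_\zeta\ge2c_0\varphi .$$

For gains $K,L'>0$ put $V_1=\sum_i\varphi(y_i,Kz_i)$ and
$$V=V_1+|w|^{20/3},\qquad u_i=-KL\,\varphi_\eta(y_i,Kz_i)^{1/9},\qquad v=-y-KL'w,$$
using the real ninth root. Homogeneity gives $|\varphi_\zeta|\le CV_1^{7/10}$ and $|Kz|\le CV_1^{3/10}$. By Young's inequality,
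$$\dot V_1\le-2c_0KV_1+C_1V_1+C_2KV_1^{7/10}|w|^2\le-(c_0K-C_1)V_1+C_3K|w|^{20/3},$$
where $C_1,C_2,C_3$ do not depend on $K$ or $L'$. Since $\dot w=-KL'w$, the choice $L'=c_0+C_3$ yields $\dot V\le-(c_0K-C_1)V$. The feedback is continuous, and (5) holds with $p=10$, $a=1/3$. Choose $K$ so that $c_0K-C_1=10\beta$.

(ii), (iii) Write $\lambda=\lambda_*$, and consider a solution from $(0,0,\epsilon e)$ with dwell time at least $\tau$. Subdivide the time axis into intervals with lengths in $[\tau,2\tau)$ on which the input is constant. On such an interval $I$, the function $w$ is a quadratic polynomial with $\ddot w=\dot y$. A monic quadratic has squared $L^2(I)$-norm at least $|I|^5/180$, the minimum being given by the Legendre polynomial. Therefore
$$\int_I\exp(-\lambda t)|w|^2dt\ \ge\ c_\tau\int_I\exp(-\lambda t)|\dot y|^2dt,\qquad c_\tau:=\frac{\tau^4\exp(-2|\lambda|\tau)}{720}.$$
Let $T$ be any endpoint of the subdivision, and set
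$$J=\int_0^T\exp(-\lambda t)|\dot y|^2dt,\qquad G=\int_0^T\exp(-\lambda t)|y|^3dt .$$
Multiplying the last equation of (11) by $e^\top$ and integrating, we obtain
$$\exp(-\lambda T)\,e^\top z(T)\ \ge\ \epsilon+c_\tau J-G. \tag{12}$$

Suppose that a rate $b>\max\{0,-\lambda\}$ is attainable. Then one value of $\tau$ serves all small $\epsilon$, and $|x(t)|\le\kappa\exp(-bt)$ with $\kappa\to0$ as $\epsilon\to0$. Since $y(0)=0$, the Cauchy–Schwarz inequality gives $|y(t)|^2\le J\int_0^t\exp(\lambda t')dt'$ for $t\le T$. Hence
$$G\le\kappa J\int_0^\infty\exp(-(b+\lambda)t)\int_0^t\exp(\lambda t')\,dt'\,dt=\frac{\kappa J}{b(b+\lambda)}.$$
For small $\epsilon$ this is at most $c_\tau J$. Then (12) gives $\epsilon\exp(\lambda T)\le\kappa\exp(-bT)$ for arbitrarily large $T$, which is impossible. This proves (ii).

Let $\lambda>0$. Integrating the derivative of $\exp(-\lambda t)|y|^2$ gives
$$\lambda\int_0^T\exp(-\lambda t)|y|^2dt\le2\int_0^T\exp(-\lambda t)|y||\dot y|\,dt,$$
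so that $\int_0^T\exp(-\lambda t)|y|^2dt\le4J/\lambda^2$. If $|x(t)|\le c_\tau\lambda^2/4$ for all $t$, then $G\le c_\tau J$, and (12) makes $z$ unbounded. This contradiction proves (iii). ∎

Together, the two theorems determine the best rate for the plants in (ii). If $\lambda_*<0$, the supremum of the attainable rates is exactly $-\lambda_*$. If $\lambda_*\ge0$, no rate is attainable. In both cases continuous feedback achieves every rate.

## 4. Examples

### 4.1 Example 1. Real and oscillatory instability

For $d=1$ and $\Lambda=e=1$, plant (11) becomes
$$\dot y=u,\qquad\dot w=y+v,\qquad\dot z=z+w^2-y^3 .$$
With the CLF of Theorem 3.3, it meets every hypothesis of the dwell time criterion in [1] except non-degeneracy. By Theorem 3.3(iii), no controller with locally uniformly positive dwell time makes its origin Lyapunov stable.

Next take $d=2$, $e=(1,0)^\top$ and $\Lambda=\begin{pmatrix}1&-\omega\\ \omega&1\end{pmatrix}$. For every $\omega$ the linearization is unstabilizable, so by Proposition 2.2 the criterion of [1] applies to no CLF. For $\omega=0$, stabilization with locally uniformly positive dwell time is again impossible. For any $\omega\ne0$, however small, Theorems 3.2 and 3.3(i) show that *every* rate is attainable.

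### 4.2 Example 2. The state keeps its rate, but the CLF does not

Let $\dot x_1=-x_1$, $\dot x_2=u$, and $V=x_1^{2k}+(x_2-x_1)^2$ with an integer $k\ge2$. The feedback $\mathcal U=-x_1-k(x_2-x_1)$ gives $\gamma=p=2k$. Thus $\beta=-\lambda_*=1$, and every rate in $(0,1)$ is attainable.

While the input is held, the second derivative of $x_2-x_1$ equals $-x_1$. Taking a second difference on a hold interval $[t,t+\tau]$ shows that $\max|x_2-x_1|\ge\tau^2|x_1(t+\tau)|/16$ there. So with a positive dwell time and $x_1(0)\ne0$, we have $\limsup_{t\to\infty} e^{2t}V(x(t))>0$. Inequality (4) then fails for every $\sigma>1/k$. This is why Definition 2.3 is stated in terms of the state.

### 4.3 Example 3. Non-exponential stabilization

The results of [1] extend to CLFs with polynomial decay. Theorem 3.2 has no such extension. Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot x=ix+\big((u-\operatorname{Re}x)^2-|x|^4\big)x,\qquad u\in\mathbb R .$$
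There are no real eigenvalues, and $V=|x|^2$ satisfies $\dot V=-2V^3$ under the linear feedback $u=\operatorname{Re}x$. Nevertheless, no input with dwell time $\tau>0$ drives a nonzero state to the origin.

To see this, write $x=r(t)e^{i(t+\vartheta)}$, so that
$$\tfrac{d}{dt}\ln r=(u-r\cos(t+\vartheta))^2-r^4 .$$
Subdivide the time axis as in the proof of Theorem 3.3. Suppose that $r$ is no larger at the right end of an interval $I$ than at the left end, and let $\bar r=\max_Ir$. Then
$$\int_I(u-r\cos(t+\vartheta))^2dt\le2\tau\bar r^4 .$$
So $\ln r$ varies by at most $4\tau\bar r^4$ on $I$, and $|r-\bar r|\le4\tau\bar r^5$ there. The $L^2(I)$-distance from $\cos(t+\vartheta)$ to the constants is at least some $k_\tau>0$ depending only on $\tau$. Hence
$$k_\tau\bar r\le\sqrt{2\tau}\,(\bar r^2+4\tau\bar r^5),$$
which is impossible for small $\bar r>0$. If $r$ tended to zero, it would therefore eventually increase along the endpoints of the subdivision, a contradiction.

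## 5. Conclusion

For smooth plants with an ES-CLF satisfying Assumptions 1 and 2, the certified decay rate of the state can be approached with locally uniformly positive dwell time, unless the linearization has a slower real uncontrollable mode. Such a mode can cap the rate, and if it is unstable it can rule out stability altogether.

The condition is sharp over the class of plants, but it is not necessary for each individual plant. For instance, $\dot x=x+u^3$ has $\lambda_*=1$ and is brought to rest in a single hold. Deciding the remaining cases requires the nonlinear terms. Also, the local feedback in (9) is defined by an optimization problem and may be discontinuous. We have not studied its computation or its sensitivity to measurement noise.

## Appendix A. Proof of Lemma 3.1

Increasing $b$ slightly, we may assume that no eigenvalue of $A$ has real part $-b$. Call an eigenvalue *slow* if its real part exceeds $-b$, and *fast* otherwise. Since $b<-\lambda_*$, every slow uncontrollable eigenvalue is non-real. If there are no slow eigenvalues, the input $u=0$ proves the lemma, so we assume that there are some.

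We first approximate the plant by a homogeneous cascade. The CLF shows that the accessible part of this cascade contains all slow modes. We remove these modes one at a time, and then return to the plant.

Three classical facts are used. For a control system, let $\mathcal L$ be the Lie algebra generated by its vector fields with constant inputs. The *rank condition* means that $\mathcal L(0)$ is the whole state space.

**(N)** If the fields are analytic, there is a unique germ at $0$ of an analytic submanifold $O$ such that $T_xO=\mathcal L(x)$ for all $x\in O$ [17].

**(K)** Under the rank condition, there is an input with finitely many constant pieces of positive durations such that the endpoint of the solution from $0$, as a function of the durations, has surjective differential [18], [19, Ch. 4]. We call such an input *normal*. Appending further pieces preserves normality, because flows are diffeomorphisms.

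**(P)** Let $M$ have no eigenvalues on the imaginary axis, let $\Pi$ be its unstable spectral projection, and let $h$ be bounded. By variation of constants, the bounded solutions of $\dot q=Mq+h$ on $[0,\infty)$ are exactly the functions
$$q(t)=e^{Mt}q_-+\int_0^te^{M(t-s)}(I-\Pi)h(s)\,ds-\int_t^\infty e^{M(t-s)}\Pi h(s)\,ds, \tag{13}$$
where $q_-=(I-\Pi)q(0)$ is an arbitrary vector of the stable subspace.

### A.1 A homogeneous cascade

Given $N\ge1$, consider coordinates $x=(\xi,r)$ with $\xi=(\xi_1,\dots,\xi_{N-1})$, where some blocks may be empty. Give weight $j$ to $\xi_j$, weight $N$ to $r$, and weight $1$ to $u$. Writing $F$ for the vector field in these coordinates, put
$$\delta_\theta x=(\theta\xi_1,\dots,\theta^{N-1}\xi_{N-1},\theta^Nr),\qquad F_\theta(x,u)=\delta_\theta^{-1}F(\delta_\theta x,\theta u).$$

Call the coordinates *adapted* if the Taylor series of the right-hand side for each variable contains no monomial of smaller weight than that variable. By Taylor's formula, this holds if and only if $F_\theta$ has a limit $F_0$ as $\theta\to0$. In that case $F_\theta(x,u)$ is smooth in $(\theta,x,u)$ through $\theta=0$, and the limit system has the form
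$$\dot\xi_j=R_j\xi_j+Q_j(\xi_1,\dots,\xi_{j-1},u),\qquad j<N, \tag{14}$$
$$\dot r=Rr+Q(\xi,u). \tag{15}$$
Here $Q_j$ and $Q$ are homogeneous polynomials of weights $j$ and $N$. The solutions of this cascade exist for all time.

**Proposition A.1.** *For every $N\ge2$ there are adapted coordinates, obtained by a polynomial diffeomorphism fixing $0$, with the following properties.*

1. *System (14) satisfies the rank condition.*
2. *The equation for $\xi_1$ is the controllable part of $(A,B)$. The eigenvalues of $R_2,\dots,R_{N-1},R$ are the uncontrollable eigenvalues.*
3. *The dimension of $\xi_j$ is the same for all $N>j$.*

*Proof.* For $N=1$ the original coordinates are adapted, with $\xi$ empty, $R=A$ and $Q=Bu$. We pass from $N$ to $N+1$.

Apply (N) to system (14), (15). The dilation $\delta_\theta$ carries $F_0(\cdot,u)$ to $F_0(\cdot,\theta u)$. So it preserves $\mathcal L$ and the germ $O$, and $T_0O$ is the direct sum of its components of the different weights. By the rank condition for (14), $T_0O$ projects onto the $\xi$-space, and therefore contains it. After a linear change $r=(r',r'')$ we thus have $T_0O=\{r''=0\}$.

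Consequently $O$ is a graph $r''=\psi(\xi,r')$ with $\psi(0)=0$ and $\psi'(0)=0$. By dilation invariance, the Taylor series of $\psi$ contains only monomials of weight $N$. It has no linear terms, so $\psi$ is a homogeneous polynomial in $\xi$ alone.

Put $\xi_N=r'$ and $\tilde r=r''-\psi(\xi)$. This change commutes with $\delta_\theta$, so the coordinates remain adapted. The fields $F_0(\cdot,u)$ are tangent to $O=\{\tilde r=0\}$. Hence (15) becomes
$$\dot\xi_N=R_N\xi_N+R'\tilde r+Q_N(\xi,u),\qquad \dot{\tilde r}=\tilde R\tilde r. \tag{16}$$
In particular, $R$ is similar to a block triangular matrix with diagonal blocks $R_N$ and $\tilde R$.

Now raise the weight of $\tilde r$ to $N+1$. No monomial loses weight. By (16), the full equation for $\tilde r$ consists of $\tilde R\tilde r$ and terms that already had weight at least $N+1$. So the coordinates are adapted for $N+1$, and $\tilde R$ is the new matrix $R$. The term $R'\tilde r$ drops out of the new limit system. The new system (14) is therefore the restriction of the old limit system to $\{\tilde r=0\}$, and it satisfies the rank condition by (N).

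At the first step, $T_0O$ is the controllable subspace of $(A,B)$. Property 2 follows from this and the triangular form of $R$ at each step. Property 3 holds by construction. ∎

**Proposition A.2.** *For $N$ large enough, $R$ has no slow eigenvalues.*

*Proof.* By property 3, there is $N_0\ge1$ such that all blocks $\xi_j$ with $j>N_0$ are empty. A monomial in $(\xi,u)$ of weight at least $N$ then has degree at least $N/N_0$. Near the origin, the full equation for $r$ therefore gives
$$|\dot r-Rr|\le C(|x|+|u|)\,|r|+C(|x|+|u|)^{N/N_0}.$$
Estimates (6) survive a change of coordinates with the same $\varepsilon$. Fix $N$ with $\varepsilon N/N_0\ge\max\{2,b\}$.

Suppose that $R$ has a slow eigenvalue. Take $x_0=(0,r_0)$ with a small $r_0\ne0$ in the slow subspace of $R$, and use the input from Lemma 2.1(b). Then $q(t)=e^{bt}r(t)$ is bounded and satisfies
$$\dot q=(R+bI)q+h,\qquad \|h\|_\infty\le C|r_0|^\varepsilon\|q\|_\infty+C|r_0|^2 .$$
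In (13) we have $q_-=0$, so $\|q\|_\infty\le C\|h\|_\infty$. For small $r_0$ it follows that $|r_0|\le\|q\|_\infty\le C|r_0|^2$, a contradiction. ∎

From now on we fix such an $N\ge2$.

### A.2 Removing the slow modes

Call a state *good* if its solution with $u\equiv0$ is $O(e^{-bt})$. In this subsection, "steered" refers to $\mathbb R^m$-valued inputs with finitely many constant pieces.

**Proposition A.3.** *Every state of (14) can be steered to a good state.*

*Proof.* Bring each $R_j$, $j\ge2$, to real block lower triangular form. Then (14) is built from the controllable linear system for $\xi_1$ by appending, one at a time, equations
$$\dot z=\mu z+P(\eta,u). \tag{17}$$
Here $\eta$ collects the preceding variables and $\mu$ is an uncontrollable eigenvalue. The variable $z$ is real if $\mu$ is real, and complex otherwise. If $z$ has weight $j$, then $P$ is homogeneous of weight $j$, and the components of $\eta$ have weights at most $j$. Each intermediate system is a projection of (14), so it satisfies the rank condition.

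We argue by induction. The linear system can be steered to zero. Assume the claim for $\eta$ and append (17). If $\mu$ is fast, then $(\eta,z)$ is good whenever $\eta$ is, and the claim follows.

Let $\mu$ be slow, and hence non-real. For a good $\eta_0$ with free solution $\eta(t)$, the integral
$$Z(\eta_0)=-\int_0^\infty e^{-\mu t}P(\eta(t),0)\,dt$$
converges. The free solution of (17) is
$$z(t)=e^{\mu t}\big(z(0)-Z(\eta_0)\big)+O(e^{-bt}). \tag{18}$$
In particular, $(\eta_0,Z(\eta_0))$ is good. Let $\mathcal N$ be the set of states $(\eta,z)$ that can be steered to good states. By homogeneity, $\mathcal N$ is invariant under the dilations.

*Step 1: $\mathcal N$ contains a neighborhood of a point $(0,z_*)$ with $z_*\ne0$.*

Take a normal input for the $(\eta,z)$-system. By the induction hypothesis, it can be extended so that the solution from $0$ ends at a point $(\eta_1,z_1)$ with $\eta_1$ good. The endpoint map is a submersion. So, by slightly changing the durations, we can keep $\eta_1$ and normality while ensuring $z_1\ne Z(\eta_1)$.

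Let $\mathbf t^0$ be the resulting vector of durations, and $E(\mathbf t)$ the endpoint for nearby durations $\mathbf t$. Fix $T$ larger than the total duration. Precede the input by a zero piece whose length makes the total duration equal to $T$.

Since (17) is linear in $z$, the solution from $(0,z_*)$ then ends at $E(\mathbf t)+(0,e^{\mu T}z_*)$, which is still a submersion in $\mathbf t$. Choose
$$z_*=e^{-\mu T}\big(Z(\eta_1)-z_1\big)\ne0 .$$
For $\mathbf t=\mathbf t^0$ the endpoint is the good state $(\eta_1,Z(\eta_1))$. By the implicit function theorem, all states near $(0,z_*)$ can be steered to this same state.

*Step 2: $\mathcal N$ contains every state.*

Steer $\eta$ to a good value $\eta_0$, reset the time to zero, and apply $u=0$. If $z(0)=Z(\eta_0)$, we are done. Otherwise, because $\mu$ is not real, there are times $T_l\to\infty$ and numbers $\theta_l>0$ with
$$e^{\mu T_l}\big(z(0)-Z(\eta_0)\big)=\theta_l^{\,j}z_* .$$
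Thus $\theta_l^{\,j}$ is a fixed multiple of $e^{T_l\operatorname{Re}\mu}$. For $1\le i\le j$ we have $(i/j)\operatorname{Re}\mu>-b$, so $\theta_l^{-i}e^{-bT_l}\to0$. Together with (18) and $\eta(t)=O(e^{-bt})$, this gives
$$\delta_{\theta_l}^{-1}\big(\eta(T_l),z(T_l)\big)\to(0,z_*).$$
By Step 1 and dilation invariance, $(\eta(T_l),z(T_l))\in\mathcal N$ for large $l$. Hence the original state is in $\mathcal N$. ∎

### A.3 Return to the plant

The linear part of $F_0(\cdot,0)$ is $A_0=\operatorname{diag}(R_1,\dots,R_{N-1},R)$, which has the same eigenvalues as $A$. Split $x=x_s+x_f$ along the slow and fast subspaces of $A_0$. By Proposition A.2, the slow subspace lies in the $\xi$-space.

We recall the Lyapunov–Perron construction. Write $F_\theta(x,0)=A_0x+g_\theta(x)$. Then $g_\theta(0)=0$, and the Lipschitz constant of $g_\theta$ is as small as we wish on a small ball, for small $\theta$. The function $q=e^{bt}x$ satisfies
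$$\dot q=(A_0+bI)q+e^{bt}g_\theta(e^{-bt}q).$$
For this equation, (13) with $q_-=x_f(0)$ defines a contraction on a small ball of bounded continuous functions. The contraction depends continuously on $\theta$ and $x_f(0)$.

We obtain $\rho_1>0$ and a function $H_\theta(x_f)$, jointly continuous for small $\theta\ge0$ and $|x_f|\le\rho_1$, with the following properties.

- Free solutions of $F_\theta$ that start on the graph $x_s=H_\theta(x_f)$ satisfy $|x(t)|\le Ce^{-bt}$, uniformly in $\theta$.
- Every free solution of $F_0$ with $\sup_te^{bt}|x(t)|$ small enough starts on the graph of $H_0$.
- $H_0$ does not depend on $r$, because for $\theta=0$ the $\xi$-part of the fixed point equation does not involve $r$.

**Proof of Lemma 3.1.** By (K) and Proposition A.3, there is a normal input for (14) that leads from $0$ to a good state. Apply it to the whole limit system (14), (15). Since $R$ has only fast eigenvalues, the subsequent free solution is $O(e^{-bt})$. Append a zero piece of length greater than $1$, so long that the endpoint $x^1=(\xi^1,r^1)$ lies on the graph of $H_0$ with $|x^1_f|<\rho_1$.

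Let $\mathcal B$ be a small closed ball centered at $0$ in the slow subspace. By normality, there are durations, depending continuously on $s\in\mathcal B$, for which the $\xi$-component of the endpoint is $\xi^1+s$. As in Step 1, use an initial zero piece to make the total duration a constant $T$. Denote these inputs, extended by zero, by $v_s$. They are uniformly bounded, have a bounded number of jumps, and vanish for $t\ge T-1$. Since $H_0$ does not depend on $r$, their endpoints $X(s)$ satisfy $|X(s)_f|<\rho_1$ and
$$\Psi_0(X(s))=s,\qquad\text{where }\ \Psi_\theta(x):=x_s-H_\theta(x_f). \tag{19}$$

For $0<\tau\le1$, let $v_s^\tau$ be obtained by averaging $v_s$ over each interval $[k\tau,(k+1)\tau)$. This input vanishes for $t\ge T$ and depends continuously on $s$. It has the same bound as $v_s$, and differs from $v_s$ on a set of measure $O(\tau)$.

Let $X(s;\theta,\tau,\tilde x_0)$ be the state at time $T$ of
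$$\dot{\tilde x}=F_\theta(\tilde x,v_s^\tau),\qquad\tilde x(0)=\tilde x_0 .$$
By Grönwall's inequality, these solutions converge to the solutions of the limit system from $0$ with input $v_s$ as $(\theta,\tau,\tilde x_0)\to0$. The convergence is uniform in $t\in[0,T]$ and $s\in\mathcal B$.

In view of (19), there are $\theta_0,\tau_0,\rho_0\in(0,1]$ such that for $\theta\le\theta_0$, $\tau\le\tau_0$ and $|\tilde x_0|\le\rho_0$, the continuous map
$$s\mapsto s-\Psi_\theta\big(X(s;\theta,\tau,\tilde x_0)\big)$$
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $s$. For this $s$, the state at time $T$ lies on the graph of $H_\theta$, and the input is zero afterwards. Hence
$$|\tilde x(t)|+|v_s^\tau(t)|\le Ce^{-bt}\qquad\forall t\ge0,$$
with $C$ independent of $\theta$, $\tau$ and $\tilde x_0$.

Finally, given a small $x_0\ne0$, put $\theta=(|x_0|/\rho_0)^{1/N}$ and $\tilde x_0=\delta_\theta^{-1}x_0$. Then $\theta\le\theta_0$ and $|\tilde x_0|\le\theta^{-N}|x_0|=\rho_0$. The pair $x=\delta_\theta\tilde x$, $u=\theta v_s^\tau$ solves the plant equation from $x_0$, and
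$$|x(t)|+|u(t)|\le C\theta e^{-bt}\le C|x_0|^{1/N}e^{-bt}.$$
For $x_0=0$ take $u=0$. The change of coordinates is bi-Lipschitz near the origin, so the lemma holds with $\alpha=1/N$. ∎
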